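# The Support Feature Machine Can Need Superexponentially Many Boolean Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Support Feature Machine (SFM) looks for a separating hyperplane with few features by minimising the one-norm at a fixed average margin. Klement and Martinetz argued heuristically that this averaging finds the sparsest hyperplane from few samples when the $k$ relevant features have equal means. We determine how much of this holds in the worst case for Boolean data with independent noise features and possibly dependent relevant features. We construct such data, with equal means and $d=k^{3k}$ features, on which zero-norm minimisation needs only polynomially many samples in $k$. Yet for every sample size from there up to $k^{(1/2-o(1))k}$, the SFM permanently discards a relevant feature with probability at least $0.4$. The exponent $1/2$ is optimal if every pattern of relevant features that occurs has at least inverse polynomial probability. In the same setting the exponent is $1$ for the L1-SVM, and also for the SFM if the means may differ by a constant.

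**Keywords:** Support feature machine, L1-SVM, feature selection, sample complexity, lower bounds, anti-Hadamard matrices.

## 1 Introduction

Many classification tasks have a few informative measurements hidden among a great number of useless ones. A natural way to find them is to ask for the separating hyperplane with the fewest non-zero weights. In practice this zero-norm is replaced by the one-norm, and one would like to know how many additional samples the replacement costs.

Weston et al. [10] start from the L1-SVM, which fixes the smallest margin. The Support Feature Machine [5,6] fixes the average margin instead. Klement and Martinetz [6] gave a necessary condition for the one-norm and zero-norm solutions to coincide. They evaluated it approximately for $k$ relevant features with a common mean $c$, treating the data entries as independent. Their estimate suggests that about $(\ln d)/c^2$ samples suffice for the SFM in dimension $d$, however narrow the gap between the classes.

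Related rigorous results concern other questions. Plan and Vershynin [7] bound the estimation error of the same linear program on Gaussian data. Chinot et al. [3] and Stojanovic et al. [8] bound the prediction error of the L1-SVM, and Wainwright [9] gives thresholds for feature selection by the Lasso in regression. Boolean threshold functions can need weights of size $k^{(1/2+o(1))k}$ [4,1], and a lower bound for the L1-SVM follows routinely. This reasoning does not apply to the SFM on data with a large average margin. We know of no earlier lower bound for that case.

Here, we show that the smallest margin still governs the SFM in the worst case. Let $1/W$ be the best margin of the relevant features at unit one-norm. For Boolean data with independent noise features, large $d$ and no rare patterns, the L1-SVM needs about $W^2\ln d$ samples. With equal means, the SFM reduces this term to $W\sqrt{\ln d}$. Our main result is an example, with $W=k^{(1/2-o(1))k}$ and almost maximal average margin, on which the reduced term is necessary up to a polynomial factor in $k$.

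The next two sections define the methods and the data model. We then prove the upper bound, construct the example and show that the SFM fails on it.

## 2 Zero-Norm and One-Norm Feature Selection

For training points $x_i\in\mathbb R^d$ with labels $y_i=\pm1$, put $z_i=y_ix_i$, $Z=(z_1,\dots,z_n)$ and $\bar z=\frac1n\sum_i z_i$. The first step of the SFM is to

$$\text{minimise }\|w\|_1\quad\text{subject to}\quad Z^Tw\ge0\quad\text{and}\quad\bar z^Tw=1.\tag{1}$$

The first step of Weston's method is the L1-SVM:

$$\text{minimise }\|w\|_1\quad\text{subject to}\quad Z^Tw\ge\mathbf 1.\tag{2}$$

The corresponding zero-norm problems minimise the number $\|w\|_0$ of non-zero weights under the same constraints.

The SFM of [6] continues by multiplying each feature by its current weight and solving (1) again. We need only two properties of this iteration. In the original coordinates every iterate satisfies the constraints of (1), and a weight that has become zero stays zero.

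## 3 Boolean Scenarios

The $z_i$ are independent copies of $z=(a,\xi)\in\{\pm1\}^d$. The relevant part $a\in\{\pm1\}^k$ has a distribution $P$, whose support points we call *patterns*. The noise $\xi\in\{\pm1\}^{d-k}$ is uniform and independent of $a$. Balanced classes are obtained by drawing a fair label $y$ and setting $x=yz$. We split $w=(\hat w,u)$ and $\bar z=(\bar a,\bar\xi)$ in the same way.

Throughout, $k\ge2$, $d\ge\max\{2k,1/p\}$, and we assume:

- **(A1)** Some $\hat w$ has $a^T\hat w>0$ for all patterns. Every $\hat w\ne0$ with $a^T\hat w\ge0$ for all patterns has $k$ positive entries.
- **(A2)** Every pattern has probability at least $p$.
- **(A3)** $0<c\le E\,a_j\le c+\Delta$ for all $j\le k$.

Thus all relevant features are indispensable. Positive weights and $\Delta=0$ are assumed in [6, Sect. 4] as well. Define

$$W=\min\{\|\hat w\|_1:\ a^T\hat w\ge1\text{ for all patterns}\},$$

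and let $w^+$ be a minimiser. The feasible polyhedron lies in the positive orthant and so has a vertex. Cramer's rule and Hadamard's inequality give the classical bound $W\le k^{k/2+1}$.

Boolean data are not in general position, so solutions need not be unique. We say that (1) or (2) *succeeds* if all its solutions, and all solutions of its zero-norm problem, have support $\{1,\dots,k\}$. Table 1 shows a special case of our results. It is derived at the end of Section 4.

**Table 1.** Least $n_0$ such that, for every $n\ge n_0$ and every admissible $P$, all solutions have support $\{1,\dots,k\}$ with probability at least $0.9$. Here $p=k^{-4}$, $c\ge0.9$, $d=k^{3k}$, and $k\to\infty$ is even.

| | $\Delta=0$ | $\Delta=1/20$ |
|---|---|---|
| Zero-norm | $O(k^6\ln k)$ | $O(k^6\ln k)$ |
| SFM (1) | $k^{(1/2+o(1))k}$ | $k^{(1+o(1))k}$ |
| L1-SVM (2) | $k^{(1+o(1))k}$ | $k^{(1+o(1))k}$ |

## 4 Limits of the Support Feature Machine

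We begin with two lemmas on what the noise features can and cannot do. They give a sufficient sample size for both methods. The rest of the section shows that the bound for the SFM is attained.

### 4.1 Preliminaries

The symbols $C_0$, $C_1$ and $C$ denote sufficiently large absolute constants, chosen in this order, and $e_j$ is the $j$-th unit vector. Put

$$\eta=\sqrt{\frac{C_0\ln d}{np}},\qquad \eta_0=\sqrt{\frac{C_0\ln d}{n}},\qquad \varphi=\sqrt{\frac{C_0\ln k}{n}}.$$

**Lemma 1.** *If $n\ge C_0k\ln d/p$, the following hold with probability at least $0.99$.*

1. *Each pattern $a$ occurs between $nP(a)/2$ and $2nP(a)$ times.*
2. *For each pattern, the mean of the $\xi_i$ over its occurrences has maximum norm at most $\eta$. Moreover, $\|\bar\xi\|_\infty\le\eta_0$ and $\|\bar a-Ea\|_\infty\le\varphi$.*
3. *If $w=(\hat w,u)\ne0$, $Z^Tw\ge0$ and $\|u\|_0\le np/(C_0\ln d)$, then all entries of $\hat w$ are positive.*

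*On this event, all solutions of both zero-norm problems have support $\{1,\dots,k\}$.*

*Proof.* There are at most $1/p\le d$ patterns. Items 1 and 2 follow from the Chernoff and Hoeffding inequalities and a union bound.

For item 3, let $L=\lfloor np/(C_0\ln d)\rfloor\ge k$. Condition on the $a_i$, and fix a pattern with $N\ge np/2$ occurrences and a set of at most $L$ noise features. Consider the halfspaces $\{\xi:\xi^Tu<0\}$ with $u\ne0$ supported on this set. They form a class of VC dimension at most $L$. Each has probability at least $1/4$, because $\xi^Tu$ is symmetric and vanishes with probability at most $1/2$.

By the $\varepsilon$-net theorem [2], the probability that some such halfspace contains none of the $N$ occurrences is at most $2(2eN/L)^L2^{-N/10}$. As $N\ge C_0L\ln d/2$, this remains small after a union bound over $d^L$ sets and $d$ patterns.

So, if $u\ne0$ in item 3, each pattern has an occurrence with $\xi_i^Tu<0$. Hence $a^T\hat w>0$ for all patterns, and (A1) applies. If $u=0$, it applies directly. The last claim follows from $L\ge k$, since a multiple of $(w^+,0)$ is feasible. □

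The next lemma is a Boolean version of margin estimates known for continuous noise, see e.g. [3].

**Lemma 2.** *Let $d$ be large and $\ln d\le N\le\sqrt d$. For $N$ independent noise vectors, with probability at least $0.99$ there is a $u^*$ with $\xi_i^Tu^*\ge1$ for all $i$ and $\|u^*\|_1\le C_1\sqrt{N/\ln d}$.*

*Proof.* Split the indices into $B=\lfloor(\ln d)/10\rfloor$ blocks of size at most $2N/B$, and put $\gamma=\sqrt{B/(8N)}$. Fix a probability vector $\pi\in\mathbb R^N$ and a noise feature $j$. For each block $I$, the Paley–Zygmund inequality shows that with probability at least $3/32$,

$$\sum_{i\in I}\pi_i\xi_{ij}\ge\tfrac12\|\pi_I\|_2\ge\gamma\|\pi_I\|_1 .$$

Thus $\sum_i\pi_i\xi_{ij}\ge\gamma$ with probability at least $(3/32)^B\ge d^{-1/4}$. This fails for all $j$ with probability at most $\exp(-d^{3/4}/2)$.

The simplex has a $\gamma/2$-net in the one-norm with at most $(1+4/\gamma)^N=\exp(O(\sqrt d\ln d))$ points. Hence, with probability at least $0.99$, every $\pi$ satisfies $\max_j\sum_i\pi_i\xi_{ij}\ge\gamma/2$. The minimax theorem gives a probability vector $u$ with $\xi_i^Tu\ge\gamma/2$ for all $i$. Take $u^*=2u/\gamma$. □

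Finally, let $\theta$ be the optimal value of (1) and define

$$\Phi(w)=\|w\|_1-\theta\,\bar z^Tw .$$

This function is sublinear. It is non-negative on the cone $Z^Tw\ge0$, and it vanishes at every solution of (1).

### 4.2 A Sufficient Sample Size

**Theorem 1.** *Assume (A1)–(A3).*

*(a) The program (1) succeeds with probability at least $0.99$ if*

$$n\ge C\left(\frac{k\ln d}{p}+\frac{\ln d}{c^2}+\frac Wc\sqrt{\frac{\ln k\,\ln d}{p}}+\frac{\Delta^2W^2\ln d}{c^2p}\right).\tag{3}$$

*(b) The program (2) succeeds with probability at least $0.99$ if $n\ge C(k+W^2)\ln d/p$. It fails with probability at least $0.98$ if $Ck\ln d/p\le n\le\min\{\sqrt d,\ W^2\ln d/C\}$.*

*Proof.* We work on the event of Lemma 1. For success it is enough that every solution $(\hat w,u)$ has $\nu:=\|u\|_1=0$. We show this by an exact penalty argument.

(a) By (3) we have $\varphi\le\eta_0\le c/8$. Feasibility of a multiple of $(w^+,0)$ gives $\theta\le1/\min_j\bar a_j\le2/c$. Hölder's inequality gives $\theta\ge1/\|\bar z\|_\infty=1/\max_j\bar a_j$. As $w^+$ is positive,

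$$\Phi(w^+,0)=\sum_jw^+_j(1-\theta\bar a_j)\le W\left(1-\frac{\min_j\bar a_j}{\max_j\bar a_j}\right)\le\frac{2W(\Delta+2\varphi)}{c}.$$

From $\Phi(\hat w,u)=0$ we also get $\Phi(\hat w,0)=-\nu+\theta\bar\xi^Tu\le-\frac34\nu$.

Averaging the constraints over the occurrences of a pattern gives $a^T\hat w\ge-\eta\nu$. So $(\hat w+\eta\nu w^+,0)$ lies in the cone, and

$$0\le\Phi(\hat w+\eta\nu w^+,0)\le\nu\left(-\frac34+\frac{2\eta W(\Delta+2\varphi)}{c}\right).$$

The last two terms of (3) make both $\eta W\varphi/c$ and $\eta W\Delta/c$ at most $1/10$. The bracket is then negative, so $\nu=0$.

(b) Averaging now gives $a^T\hat w\ge1-\eta\nu$. Thus $(\hat w+\eta\nu w^+,0)$ is feasible, with norm at most $\|\hat w\|_1+\eta W\nu$. If $\eta W<1$, optimality forces $\nu=0$.

In the second range, Lemma 2 gives a feasible $(0,u^*)$ of norm less than $W$. Every feasible vector without noise features has norm at least $W$, so no such vector is optimal. □

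The second term of (3) is the one suggested by [6]. The third arises because $\bar a$ equals $c\mathbf 1$ only up to a sampling error, which the constraints may amplify by a factor $W$. We now build data on which they do.

### 4.3 Construction of a Hard Scenario

We look for a direction in which the weights can move until one of them vanishes, while the constraints are violated only by a tiny amount. Noise features can then repair the violation almost for free.

The starting point is a theorem of Alon and Vũ [1], who build on Håstad [4]: *for every large $m$ there is an invertible $m\times m$ matrix with entries $\pm1$ whose inverse has an entry of modulus at least $m^{m/2}2^{-O(m)}$.* We modify this matrix so that all row sums vanish.

**Lemma 3.** *Let $k$ be large and even, and put $K=k-4$ and $V=\{\zeta\in\mathbb R^K:\zeta_1=\zeta_K=0\}$. There are numbers $0<\sigma\le k^{-k/2}2^{O(k)}$ and $1\le\Lambda\le2^{O(k)}$, a vector $v\in\mathbb R^K$, and $r_0,\dots,r_{K-2}\in\{\pm1\}^K$ with $r_i^T\mathbf 1=0$, such that:*

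1. *$1=v_1\ge v_2\ge v_3\ge v_4\ge|v_j|$ for $j\ge5$, $v_K=0$, and $0\le\mathbf 1^Tv\le k/2$.*
2. *$r_0^Tv=\sigma$, and $r_i^Tv=0$ for $i\ge1$.*
3. *The map $\zeta\mapsto(r_i^T\zeta)_{i\ge1}$ is a bijection $V\to\mathbb R^{K-2}$, and $\|\zeta\|_1\le\Lambda\max_{i\ge1}|r_i^T\zeta|$ on $V$.*
4. *On $V$ we have $r_0^T\zeta=-\sum_{i\ge1}\lambda_ir_i^T\zeta$, with $\lambda_i\ge0$ and $\sum_i\lambda_i\le K^3$.*
5. *For $l\in\{-4,2,6\}$ and $j\le K$ there is a $q_{l,j}\in\{\pm1\}^K$ with sum $l$, $j$-th entry $-1$ and $q_{l,j}^Tv=0$. There is also a $b\in\{\pm1\}^K$ with sum $2$ and $\rho:=-b^Tv\ge v_1+v_2+v_3+v_4$.*

*Proof.* Let $h=\lceil K^{2/3}\rceil$ and $m=K-h$, so that $m^{m/2}=k^{k/2}2^{-O(k)}$. Take the matrix $G$ of [1], with rows $g_1,\dots,g_m$ and inverse $H$. Permute rows and columns so that $H_{11}$ is an entry of largest modulus. Put $\sigma=1/|H_{11}|$ and $v=\sigma He_1$. Then $Gv=\sigma e_1$, and we may order the columns so that $1=|v_1|\ge|v_2|\ge\cdots$.

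*Signs.* Negating a column of $G$ negates the corresponding entry of $v$. Make $v_1,\dots,v_4$ non-negative and give the other columns random signs. By Hoeffding's inequality, there is a choice for which these other columns contribute at most $h/3$ in modulus to each of the $m+1$ sums $\mathbf 1^Tg_i$ and $\mathbf 1^Tv$. Negating all of them if necessary, we obtain $|\mathbf 1^Tg_i|\le h/2$ and $0\le\mathbf 1^Tv\le h/2$. The first row of $HG=I$ gives

$$g_1=\sigma e_1-\sum_{i\ge2}\sigma H_{1i}\,g_i,\qquad|\sigma H_{1i}|\le1.\tag{4}$$

*Padding.* Append $h$ zeros to $v$. Since $K$ is even, a sign vector of length $m$ with sum at most $h/2$ in modulus can be padded with $h$ signs to reach any even sum in $[-6,6]$. The padding contains both signs and can be arranged freely.

Pad $g_1,\dots,g_m$ to sum zero, giving $r_0,\dots,r_{m-1}$. Choose a spanning tree on the $h$ padding positions in which each edge joins a $+1$ of $r_1$ to a $-1$ of $r_1$. For each edge, swap these two entries of $r_1$. This gives the remaining $h-1$ vectors, and items 1 and 2 hold.

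For item 5, obtain $q_{l,j}$ by padding $g_2$ or $-g_2$. Obtain $b$ by padding a vector that has $-1$ in the first four places and alternates in the other $m-4$. Of the two alternations, take one whose contribution to $b^Tv$ is non-positive.

*Estimates.* Let $\zeta=(\zeta',\zeta'')\in V$, where $\zeta''$ is the padding part, and let $\varepsilon=\max_{i\ge1}|r_i^T\zeta|$. Entries joined by a tree edge differ by at most $\varepsilon$, and $\zeta_K=0$. Hence $\|\zeta''\|_1\le(h-1)^2\varepsilon$, and $|g_i^T\zeta'|\le h^2\varepsilon$ for $i\ge2$.

Let $G'$ be $G$ without its first row and column. Then $|\det G'|=|\det G|/\sigma\ge1/\sigma$. By Hadamard's inequality, the entries of $G'^{-1}$ are at most $\sigma m^{m/2}\le2^{O(k)}$ in modulus. As $\zeta_1=0$, we get $\|\zeta\|_1\le2^{O(k)}\varepsilon$. Since $\dim V=K-2$, item 3 follows.

By (4) and $\zeta_1=0$, we also have $|r_0^T\zeta|\le mh^2\varepsilon\le K^3\varepsilon$. With item 3, this gives the representation in item 4 with $\sum_i|\lambda_i|\le K^3$. Finally, replace $r_i$ by $-r_i$ whenever $\lambda_i<0$. This preserves the other items. □

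We now list the patterns in $\{\pm1\}^k$. For types I–IV, the last four coordinates are written as signs.

| Type | Patterns |
|---|---|
| I | $(r_i;+,-,-,+)$, $(r_i;-,+,+,-)$, $(-r_i;+,-,+,-)$ for $1\le i\le K-2$ |
| II | $(r_0;-,+,-,+)$ |
| III | $(q_{-4,1};+,+,+,+)$, $(q_{2,1};+,+,-,-)$, $(q_{2,1};-,-,+,+)$, and $(q_{6,j};-,-,-,-)$ for $j\le K$ |
| IV | $(b;-,+,-,+)$ |
| V | $\mathbf 1$, and $\mathbf 1-2e_j$ for $j\le k$ |

There are at most $4k$ patterns of types I–IV. With $\tilde v=(v;0,0,0,0)$, each of them satisfies

$$a^T\mathbf 1\ge0\qquad\text{and}\qquad a^T\tilde v\le\sigma.\tag{5}$$

**Lemma 4.** *For large even $k$, these patterns satisfy (A1), and $1/\sigma\le W\le k^6/\sigma$. For any two coordinates, some pattern equals $-1$ in both.*

*Proof.* We may assume $\Lambda\sigma\le0.01$. Write $\hat w=(\alpha;\beta_1,\dots,\beta_4)$ and

$$\alpha=s\mathbf 1+tv+\zeta,\qquad s=\alpha_K,\quad t=\alpha_1-\alpha_K,\quad\zeta\in V.$$

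Put $\tau_1=\beta_1-\beta_2$ and $\tau_2=\beta_3-\beta_4$.

*All features are needed.* Suppose $a^T\hat w\ge0$ for all patterns. Types I and II give, for every $i\ge1$,

$$|\tau_1-\tau_2|\le r_i^T\alpha\le\tau_1+\tau_2\le r_0^T\alpha\le\sigma t.\tag{6}$$

The last inequality uses items 2 and 4 of Lemma 3. Hence $t\ge0$, $|\tau_1|,|\tau_2|\le0.01t$ and $\|\zeta\|_1\le0.01t$.

Type IV gives $0\le b^T\alpha\le2s-\rho t+0.01t$. As $\rho\ge1$, we get $t\le\rho t\le3s$. A negative entry of $v$ has modulus at most $v_4\le\rho/4$. Therefore $\alpha_j\ge s-0.75s-0.03s\ge s/5$ for all $j$.

Type III gives

$$3.97s\le\beta_1+\beta_2+\beta_3+\beta_4\le6.03s,\qquad|\beta_1+\beta_2-\beta_3-\beta_4|\le2.03s.$$

So $\beta_1+\beta_2$ and $\beta_3+\beta_4$ are at least $0.97s$, and each $\beta_l$ is at least $0.47s$. If $s>0$, all entries of $\hat w$ are positive. If $s=0$, the same inequalities force $\hat w=0$.

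*The margin.* If all margins are at least $1$, then (6) gives $1\le\sigma t\le\sigma\|\hat w\|_1$. Thus $W\ge1/\sigma$.

Conversely, choose $\zeta^\circ\in V$ with $r_i^T\zeta^\circ=1$ for all $i\ge1$, and set

$$\delta=\frac{\sigma}{k(K^3+3)},\qquad\alpha=\mathbf 1+\frac vk+\delta\zeta^\circ,\qquad\beta=\left(\tfrac54+\delta,\ \tfrac54,\ \tfrac54+\delta,\ \tfrac54\right).$$

Type I has margin $\delta$. Type II has margin at least $\sigma/k-K^3\delta-2\delta=\delta$. Since $\|\delta\zeta^\circ\|_1\le0.01$ and $\rho\le k$, types III and IV have margin at least $1/2$. All weights lie in $[1/2,2]$, so type V has margin at least $1/2$ as well. This proves (A1) and $W\le2k/\delta\le k^6/\sigma$.

*Pairs.* If one of the two coordinates is among the last four, use a pattern $(q_{6,j};-,-,-,-)$. Otherwise call them $j,l\le K$. If some $r_i$ with $i\ge1$ has equal entries at $j$ and $l$, a pattern of type I works. If not, $\alpha=e_j+e_l$ has $\zeta=0$. Then $r_0^T\alpha=\sigma t$ is an integer and $|t|\le1$, so $t=0$. This gives $e_j+e_l=s\mathbf 1$, which is impossible. □

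### 4.4 The Lower Bound

**Theorem 2.** *Let $k$ be a sufficiently large even integer, $0<p\le k^{-4}$ and $0\le\Delta\le1/20$. There is a distribution satisfying (A1)–(A3), with $c\ge0.9$ and $W\ge k^{k/2}2^{-O(k)}$, that has the following property. If $n\le\sqrt d$ and*

$$\frac{Ck\ln d}{p}\le n\le k^{-14}\left(W\sqrt{\frac{\ln d}{p}}+\frac{\Delta^2W^2\ln d}{p}\right),\tag{7}$$

*then with probability at least $0.4$:*

1. *every zero-norm solution uses exactly the $k$ relevant features;*
2. *every solution of (1) gives weight zero to a relevant feature;*
3. *every iterate of the SFM uses more than $np/(C_0\ln d)$ irrelevant features.*

So neither of the two terms of (3) that contain $W$ can be reduced by more than a polynomial factor in $k$.

*Proof.* Give probability $p$ to each pattern of types I–IV. Their total mass is at most $4kp\le k^{-2}/2$. Choose the probabilities of the patterns $\mathbf 1-2e_j$ so that

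$$P(a_1=-1)=k^{-2}+\Delta/2,\qquad P(a_j=-1)=k^{-2}\quad(j\ge2).$$

Each of these patterns then has probability at least $k^{-2}/2$. The remaining mass, at least $1/2$, goes to $\mathbf 1$. We obtain $Ea=(1-2k^{-2})\mathbf 1-\Delta e_1$. With Lemma 4, this gives (A1)–(A3) and the bounds on $c$ and $W$.

*Step 1: the random events.* Define

$$v'=\tilde v-\frac{\mathbf 1^Tv}{k}\,\mathbf 1\in\mathbb R^k.$$

Then $\mathbf 1^Tv'=0$, $v'_1\ge1/2$ and $\|v'\|_1\le2k$. The variable $-a^Tv'$ has mean $\Delta v_1'\ge\Delta/2$. It equals $0$ at the pattern $\mathbf 1$ and is at least $1$ at the pattern $\mathbf 1-2e_1$. Its variance is therefore at least $1/(8k^2)$.

By (7) we have $n\ge k^5$. The Berry–Esseen error for the sample mean is thus $O(k^2/\sqrt n)=o(1)$. A standard normal variable exceeds $0.1$ with probability above $0.46$. Hence, with probability at least $0.45$,

$$X:=-\bar a^Tv'\ge\frac\Delta2+\frac1{30k\sqrt n}.\tag{8}$$

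We also assume the event of Lemma 1. The number of samples of types I–IV then lies between $np/2$ and $8knp$. Applied conditionally on the $a_i$, Lemma 2 gives a vector $u^*$ with

$$\xi_i^Tu^*\ge1\ \text{ for these samples},\qquad\|u^*\|_1\le C_1\sqrt{8knp/\ln d}.\tag{9}$$

The three events hold together with probability at least $0.4$. Claim 1 follows from Lemma 1.

*Step 2: the size of a solution.* Let $(\hat w,u)$ solve (1), and put $\nu=\|u\|_1$. By (7) we have $\varphi\le\eta_0\le k^{-2}$, and so $\mathbf 1^T\bar a\ge k-\Delta-3/k\ge k-0.1$. The vector $(\mathbf 1,0)$ lies in the cone $Z^Tw\ge0$, and $\|\bar z\|_\infty\le1$. Therefore

$$1\le\theta\le\frac{k}{k-0.1}\le1+\frac1{9k}.$$

Moreover, $1=\bar z^Tw\le\|\hat w\|_1+\eta_0\nu=\theta-(1-\eta_0)\nu$. It follows that

$$\nu\le\frac1{8k}\qquad\text{and}\qquad\|\hat w\|_1>\frac12.\tag{10}$$

Now suppose, contrary to claim 2, that $\hat w$ has no zero entry.

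*Step 3: all relevant weights are positive.* The direction $(\mathbf 1,0)$ keeps us in the cone, so the derivative of $\Phi$ along it is non-negative:

$$\sum_j\operatorname{sign}\hat w_j\ge\theta\,\mathbf 1^T\bar a\ge k-0.1.$$

A single negative entry would violate this.

*Step 4: the constraints of type V are slack.* Their margins are at least $\mathbf 1^T\hat w-2\max_j\hat w_j-\nu$. Suppose that $\mathbf 1^T\hat w-2\hat w_j\le\nu$ for some $j$. For $l\ne j$, Lemma 4 gives a pattern $a$ with $a_j=a_l=-1$. This pattern occurs in the sample, so

$$-\nu\le a^T\hat w\le\mathbf 1^T\hat w-2\hat w_j-2\hat w_l\le\nu-2\hat w_l.$$

Thus $\hat w_l\le\nu$ for all $l\ne j$. The pattern $\mathbf 1-2e_j$ then gives $\hat w_j\le k\nu$. So $\|\hat w\|_1\le2k\nu\le1/4$, contradicting (10).

*Step 5: an improving direction.* Consider the direction $(-v',\sigma u^*)$. By (5), (9) and $\mathbf 1^Tv\ge0$, the margin of a sample of type I–IV changes at the rate

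$$-a^T\tilde v+\frac{\mathbf 1^Tv}{k}\,a^T\mathbf 1+\sigma\xi_i^Tu^*\ge-\sigma+0+\sigma=0.$$

By Step 4, a small step in this direction stays in the cone. By Step 3 and $\mathbf 1^Tv'=0$, it leaves $\|\hat w\|_1$ unchanged. The derivative of $\Phi$ is therefore at most

$$-\theta X+(1+\theta\eta_0)\,\sigma\|u^*\|_1\le-X+2\sigma\|u^*\|_1 .$$

This derivative must be non-negative. With (8), (9) and $\sigma\le k^6/W$, we get

$$\frac\Delta2+\frac1{30k\sqrt n}\le\frac{2C_1k^6}{W}\sqrt{\frac{8knp}{\ln d}}.$$

Taking the two terms on the left separately gives

$$n=\Omega\!\left(k^{-13}\,\frac{\Delta^2W^2\ln d}{p}\right)\qquad\text{and}\qquad n=\Omega\!\left(k^{-7.5}\,W\sqrt{\frac{\ln d}{p}}\right).$$

For large $k$ this contradicts (7), which proves claim 2.

The discarded feature keeps weight zero in all later iterates. Each iterate is a non-zero vector in the cone, so claim 3 follows from item 3 of Lemma 1. □

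To obtain Table 1, set $p=k^{-4}$ and $d=k^{3k}$. The first row is Lemma 1. The upper bounds in the other rows follow from Theorem 1 and $W\le k^{k/2+1}$. For the lower bounds, apply Theorems 2 and 1(b) to the distribution just constructed, at the upper ends of their failure ranges. The restriction $n\le\sqrt d$ is not binding, since these sample sizes are at most $k^{k+O(1)}$.

## 5 Conclusions

For Boolean data with independent noise features and no rare patterns, the advantage of the SFM over the L1-SVM can be proved, and its worst-case extent can be determined. With equal means, averaging replaces the term $W^2\ln d$ by its square root, up to polynomial factors in $k$. It gains no more than this, and a constant spread of the means removes the worst-case gain.

In the equal-means example with $d=k^{3k}$, each relevant feature alone predicts the label with probability $1-k^{-2}$, and the zero-norm needs a number of samples polylogarithmic in $d$. The SFM still fails with constant probability at $d^{1/6-o(1)}$ samples, however often it is iterated.

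The example uses dependent relevant features, so it does not contradict the Gaussian experiments of [6]. It remains open whether a similar bound holds for the uniform distribution on the cube, and for reweighting schemes that allow a discarded feature to return.
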